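# Uniqueness of MultiRank: An Explicit Criterion with an Optimal Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiRank scores the objects and relations of a data tensor by solving two coupled polynomial equations. For irreducible tensors, Ng, Li and Ye proved uniqueness assuming that a Jacobian matrix has no eigenvalue 1 in the interior of the domain. They asked which properties of the data ensure this. In this paper we (i) show that the assumption is needed only on a much smaller set; (ii) prove uniqueness for irreducible tensors whenever an explicit heterogeneity index is below 27/16, a constant that cannot be increased; and (iii) give a spectral condition for global geometric convergence of the original algorithm. For irreducible data in which the weights of each link agree across relations within a factor $\kappa>1$, we determine, to within three, the smallest number of objects for which uniqueness can fail.

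**Keywords:** Co-ranking, multi-relational data, transition probability tensors, uniqueness, Hilbert metric

## 1. INTRODUCTION

Authors cite each other on different topics, and people interact through different channels. The MultiRank model of Ng, Li and Ye [14] extends PageRank to such data and scores objects and relations together. Its equations are nonlinear, so we must know that they have only one solution before speaking of *the* ranking.

The main theorem of [14] gives uniqueness for irreducible tensors if 1 is not an eigenvalue of the Jacobian at any interior point. Its authors conjecture that this assumption follows from irreducibility together with further properties, which they leave open. Later tests for stochastic tensors use Dobrushin or Birkhoff contraction coefficients [4, 6, 9]. They are explicit, but they need the next-step distributions of different objects to overlap, which rarely happens in a sparse network.

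We measure instead how much the *relations* differ. Call a tensor $\kappa$-*balanced* if the weights of each link under any two relations are within a factor $\kappa$. This places no restriction on the underlying graph or on the relative weights of different links. Our contributions are the following.

(i) We strictly weaken the Jacobian assumption of [14] (Theorem 1). For every $\kappa>1$, the original assumption fails for some positive $\kappa$-balanced tensor with three objects.

(ii) For irreducible tensors, the weakened assumption holds if an explicit index $h$ is below $27/16$ (Theorem 2). This constant is optimal for uniqueness. In particular, put
$$M(\kappa)=\frac{27\kappa^2}{4(\kappa-1)^2(\kappa^2+1)},\qquad \kappa>1. \tag{1}$$
Every irreducible $\kappa$-balanced tensor with $m<M(\kappa)$ objects, and any number of relations, has a unique solution. For every $m\ge M(\kappa)+81/32$, some positive $\kappa$-balanced tensor with two relations has at least three (Corollary 1 and Theorem 4).

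(iii) If the averaged walk is irreducible with second singular value $s<1$, we give a condition, free of $m$, under which the algorithm of [14] converges geometrically from every start (Theorem 3). For $\kappa$-balanced tensors, $8(\kappa-1)^4\le1-s$ suffices, and the exponent 4 is optimal.

Section 2 fixes notation, and Section 3 introduces the index and an iteration. Section 4 contains the theorems and proofs. Earlier work is discussed in Section 5, examples in Section 6, and open questions in Section 7.

## 2. PRELIMINARY

Let $m,n\ge2$, and let $\mathcal A=(a_{ijk})$ be a nonnegative $m\times m\times n$ tensor. Here $a_{ijk}$ is the weight of the link from object $j$ to object $i$ under relation $k$. Define $\mathcal O$ and $\mathcal R$ by
$$o_{ijk}=\frac{a_{ijk}}{\sum_l a_{ljk}},\qquad r_{ijk}=\frac{a_{ijk}}{\sum_l a_{ijl}},$$
using $1/m$ and $1/n$, respectively, when a denominator vanishes. Write $\mathbf o_{ij}=(o_{ijk})_k$ and $\mathbf r_{ij}=(r_{ijk})_k$. We call the $\mathbf r_{ij}$ the *profiles*, and the vectors $(o_{ijk})_i$ the *columns* of $\mathcal O$. Set
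$$P(\mathbf y)_{ij}=\langle\mathbf o_{ij},\mathbf y\rangle,\qquad \mathcal R\mathbf x\mathbf x'=\sum_{i,j}x_ix'_j\,\mathbf r_{ij}.$$

Let $\Omega_m,\Omega_n$ be the probability simplices and $\Omega=\Omega_m\times\Omega_n$. Interiors are taken relative to affine hulls. A *solution* is a point of $\Omega$ satisfying the MultiRank equations
$$P(\mathbf y)\mathbf x=\mathbf x,\qquad \mathcal R\mathbf x^2=\mathbf y. \tag{2}$$
The map $T([\mathbf x,\mathbf y])=[P(\mathbf y)\mathbf x,\mathcal R\mathbf x^2]$ has Jacobian
$$DT([\mathbf x,\mathbf y])[\mathbf v,\boldsymbol\zeta]=[P(\mathbf y)\mathbf v+P(\boldsymbol\zeta)\mathbf x,\ \mathcal R\mathbf v\mathbf x+\mathcal R\mathbf x\mathbf v]. \tag{3}$$

DEFINITION 1. *A tensor is irreducible if each of its $n$ slices of size $m\times m$ is irreducible. The tensor $\mathcal A$ is $\kappa$-balanced if $a_{ijk}\le\kappa a_{ijl}$ for all $i,j,k,l$.*

Irreducibility of $\mathcal A$ passes to $\mathcal O$ and $\mathcal R$.

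We use three standard facts.

First, let $\operatorname{osc}$ denote the largest entry of an array minus the smallest, and divide vectors entrywise. The Hilbert metric $d(\mathbf x,\mathbf x')=\operatorname{osc}\log(\mathbf x'/\mathbf x)$ makes the interior of $\Omega_m$ a complete metric space.

Second, by the Markov chain tree theorem [1, 5], the stationary vector of an irreducible column-stochastic matrix $P$ satisfies
$$p_i\ \propto\ \sum_{\mathcal T}\ \prod_{j\ne i}P_{\mathcal T(j),j}. \tag{4}$$
The sum is over spanning trees directed towards $i$, and $\mathcal T(j)$ is the successor of $j$.

Third, if $Z$ takes values in $[a,Ka]$ with $a>0$, then $\operatorname{Var}Z\le(Ka-\mathbb EZ)(\mathbb EZ-a)$. Maximizing over $a$ gives the Kantorovich-type bound
$$\operatorname{Var}Z\le\frac{(K-1)^2}{4K}(\mathbb EZ)^2. \tag{5}$$

## 3. THE PROPOSED FRAMEWORK

Suppose that $\mathcal O$ is irreducible. For $\mathbf y\in\Omega_n$, the matrix $P(\mathbf y)$ has a unique stationary distribution $\mathbf p(\mathbf y)$. It is positive and smooth in $\mathbf y$ by (4). If $\boldsymbol\zeta$ has zero sum, then $\mathbf v=D\mathbf p(\mathbf y)\boldsymbol\zeta$ is the unique zero-sum solution of
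$$\mathbf v=P(\mathbf y)\mathbf v+P(\boldsymbol\zeta)\mathbf p(\mathbf y). \tag{6}$$
Equations (2) become $\mathbf x=\mathbf p(\mathbf y)$ and $\mathbf y=\mathcal R\mathbf x^2$.

The following index measures the feedback between these two equations, one object at a time.

DEFINITION 2. *Let $F_j$ consist of the all-ones vector $\mathbf 1\in\mathbb R^n$ and the nonzero $\mathbf o_{ij}$ with $i\ne j$. Define $c_j\ge1$ by*
$$c_j^2=\max\frac{\langle\mathbf r,\boldsymbol\alpha\rangle\langle\mathbf r',\boldsymbol\alpha'\rangle}{\langle\mathbf r,\boldsymbol\alpha'\rangle\langle\mathbf r',\boldsymbol\alpha\rangle}, \tag{7}$$
*where $\mathbf r,\mathbf r'$ range over the profiles and $\boldsymbol\alpha,\boldsymbol\alpha'$ over $F_j$. Put $c_j=\infty$ if one of these inner products vanishes. The heterogeneity index is*
$$h=\sum_{j=1}^m c_j(c_j-1).$$

An object whose outgoing distribution is the same under all relations contributes nothing to $h$.

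### 3.1 The Algorithm

The algorithm of [14] starts at a point of $\Omega$ and repeats
$$\mathbf x_t=P(\mathbf y_{t-1})\mathbf x_{t-1},\qquad\mathbf y_t=\mathcal R\mathbf x_t^2. \tag{8}$$
It can oscillate even when $h=0$, for instance when every slice is the same directed cycle. We therefore also study a version that solves one linear system per step.

**Algorithm 1** Stationary iteration

**Input:** An irreducible $\mathcal O$, the tensor $\mathcal R$, and a positive $\mathbf x_0\in\Omega_m$.

**Procedure:** For $t=1,2,\dots$

1. Compute $\mathbf y_{t-1}=\mathcal R\mathbf x_{t-1}^2$.
2. Compute $\mathbf x_t=\mathbf p(\mathbf y_{t-1})$.

## 4. THEORETICAL ANALYSIS

### 4.1 Uniqueness

Let $Y$ be the convex hull of the profiles, and let $Y_0=\{\mathcal R\mathbf x^2:\mathbf x\in\Omega_m,\ \mathbf x>0\}\subseteq Y$.

THEOREM 1. *Let $\mathcal O$ and $\mathcal R$ be irreducible. If 1 is not an eigenvalue of $DT([\mathbf p(\mathbf y),\mathbf y])$ for any $\mathbf y\in Y_0$, then (2) has exactly one solution.*

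PROOF. Solutions correspond to fixed points of $\Phi(\mathbf y)=\mathcal R\mathbf p(\mathbf y)^2$. This map sends $\Omega_n$ into $Y_0$. The set $Y_0$ is connected, and it lies in the interior of $\Omega_n$ because no slice of $\mathcal R$ is zero.

If $D\Phi(\mathbf y)\boldsymbol\zeta=\boldsymbol\zeta$ for a zero-sum $\boldsymbol\zeta\ne0$, then (3) and (6) show that $DT([\mathbf p(\mathbf y),\mathbf y])$ fixes $[D\mathbf p(\mathbf y)\boldsymbol\zeta,\boldsymbol\zeta]$. Hence $\det(I-D\Phi)$, taken on zero-sum vectors, is nonzero and of constant sign on $Y_0$.

The linear homotopy from $\Phi$ to an interior constant has no boundary fixed point, so $\mathrm{id}-\Phi$ has Brouwer degree 1. This degree is the sum of the signs of the determinant over the fixed points. There is therefore exactly one. □

The points in Theorem 1 are interior to $\Omega$, so it contains Theorem 3 of [14]. To verify its hypothesis from the data, we need two lemmas. The first uses the fact that the two factors in $\mathcal R\mathbf x^2$ describe independent objects.

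LEMMA 1. *If $\mathbf x\in\Omega_m$ and $\langle\mathbf x,\mathbf g\rangle=0$, then for every real $m\times m$ matrix $G$,*
$$\Big|\sum_{i,l}x_ix_l(g_i+g_l)G_{il}\Big|\le\frac8{27}\operatorname{osc}(\mathbf g)\operatorname{osc}(G).$$

PROOF. Let $I,L$ be independent with law $\mathbf x$, and put $Z=g_I+g_L$, so that $\mathbb EZ=0$. After shifting $G$ and rescaling, we may assume $0\le G_{il}\le1$ and $\operatorname{osc}\mathbf g=1$. The left side is then at most $\mathbb EZ_+=\mathbb EZ_-$.

Put $b=-\min_i g_i$. The variables $g_I+b$ and $g_L+b$ lie in $[0,1]$ and have mean $b$. Round them independently to $\{0,1\}$, preserving conditional means. Jensen's inequality gives
$$\mathbb EZ_+\le\mathbb E(B+B'-2b)_+,$$
where $B,B'$ are independent Bernoulli variables of mean $b$. The right side is $2b^2(1-b)$ for $b\ge1/2$ and $2b(1-b)^2$ for $b\le1/2$. Both are at most $8/27$. □

LEMMA 2. *Let $c_j<\infty$, $\mathbf y\in Y$ and $\boldsymbol\alpha,\boldsymbol\alpha'\in F_j$. Put*
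$$U(\mathbf r)=\frac{\langle\mathbf r,\boldsymbol\alpha\rangle}{\langle\mathbf y,\boldsymbol\alpha\rangle},\qquad V(\mathbf r)=\frac{\langle\mathbf r,\boldsymbol\alpha'\rangle}{\langle\mathbf y,\boldsymbol\alpha'\rangle}.$$
*The oscillation of $U-V$ over the profiles is at most $2c_j(c_j-1)$.*

PROOF. Since $\mathbf 1\in F_j$, (7) gives $\langle\mathbf r,\boldsymbol\alpha\rangle\le c_j^2\langle\mathbf r',\boldsymbol\alpha\rangle$ for any two profiles. Averaging over $\mathbf r'$ yields $U\le c_j^2$, and likewise $V\le c_j^2$.

Let $U-V$ be largest at the profile $\mathbf r$ and smallest at $\mathbf r'$. It is linear and vanishes at $\mathbf y\in Y$. Thus $\mu=V(\mathbf r)/U(\mathbf r)$ and $\nu=U(\mathbf r')/V(\mathbf r')$ are at most 1, while $\mu\nu\ge c_j^{-2}$ by (7). The oscillation equals
$$U(\mathbf r)(1-\mu)+V(\mathbf r')(1-\nu)\le c_j^2(2-2\sqrt{\mu\nu})\le2c_j(c_j-1).\qquad\square$$

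We now state the main result.

THEOREM 2. *Let $\mathcal O$ be irreducible and $h<27/16$, and put $q=16h/27$. Then (2) has exactly one solution $[\bar{\mathbf x},\bar{\mathbf y}]$, and Algorithm 1 satisfies*
$$d(\mathbf x_t,\bar{\mathbf x})\le q^t\,d(\mathbf x_0,\bar{\mathbf x}).$$
*Moreover, 1 is not an eigenvalue of $DT([\mathbf p(\mathbf y),\mathbf y])$ for any $\mathbf y\in Y$.*

PROOF. Take a positive $\mathbf x\in\Omega_m$, any $\mathbf y\in Y$ and a zero-sum $\mathbf v$. Put $\boldsymbol\zeta=\mathcal R\mathbf v\mathbf x+\mathcal R\mathbf x\mathbf v$. We claim that
$$\operatorname{osc}\frac{D\mathbf p(\mathbf y)\boldsymbol\zeta}{\mathbf p(\mathbf y)}\le q\operatorname{osc}\frac{\mathbf v}{\mathbf x}. \tag{9}$$

With $\mathbf g=\mathbf v/\mathbf x$, we have $\boldsymbol\zeta=\sum_{i,l}x_ix_l(g_i+g_l)\mathbf r_{il}$. Write $\ell(\boldsymbol\alpha)=\langle\boldsymbol\zeta,\boldsymbol\alpha\rangle/\langle\mathbf y,\boldsymbol\alpha\rangle$, and note that $\ell(\mathbf 1)=0$. Lemmas 1 and 2 give
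$$|\ell(\boldsymbol\alpha)-\ell(\boldsymbol\alpha')|\le\tfrac{16}{27}c_j(c_j-1)\operatorname{osc}\mathbf g\qquad(\boldsymbol\alpha,\boldsymbol\alpha'\in F_j). \tag{10}$$

Consider a nonzero product in (4) for $P(\mathbf y)$. Its logarithmic derivative along $\boldsymbol\zeta$ is $\sum_{j=1}^m\ell(\boldsymbol\alpha_j)$, where $\boldsymbol\alpha_j=\mathbf 1$ at the root and $\boldsymbol\alpha_j=\mathbf o_{\mathcal T(j),j}$ elsewhere. By (10), these derivatives, for all trees and all roots, lie in one interval of length $q\operatorname{osc}\mathbf g$.

The logarithmic derivative of each sum in (4) is a convex combination of them, so it lies in that interval too. Normalizing subtracts the same number from all these derivatives. This proves (9).

Now join two positive distributions by the path $x_i(t)\propto x_i^{1-t}(x_i')^t$ in $\Omega_m$. Along it, $\operatorname{osc}(\dot{\mathbf x}(t)/\mathbf x(t))=d(\mathbf x,\mathbf x')$. Apply (9) with $\mathbf y=\mathcal R\mathbf x(t)^2$ and integrate over $[0,1]$. We find that $\mathbf x\mapsto\mathbf p(\mathcal R\mathbf x^2)$ is a $q$-contraction for $d$. Every solution has $\mathbf x=\mathbf p(\mathbf y)>0$, so Banach's theorem gives existence, uniqueness and the rate.

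Finally, suppose that $DT([\mathbf x,\mathbf y])$ fixes $[\mathbf v,\boldsymbol\zeta]$, where $\mathbf y\in Y$ and $\mathbf x=\mathbf p(\mathbf y)$. Summing the two blocks of (3) shows that $\boldsymbol\zeta$, and then $\mathbf v$, has zero sum. By (6) and (9), $\operatorname{osc}(\mathbf v/\mathbf x)\le q\operatorname{osc}(\mathbf v/\mathbf x)$. Thus $\mathbf v$ is a zero-sum multiple of $\mathbf x$, so $\mathbf v=0$ and $\boldsymbol\zeta=0$. □

From now on, put $c=(\kappa+\kappa^{-1})/2$. Then (1) reads $M(\kappa)=27/(16c(c-1))$.

COROLLARY 1. *If $\mathcal A$ is irreducible and $\kappa$-balanced with $\kappa>1$, then $h\le mc(c-1)$. Hence Theorem 2 applies whenever $m<M(\kappa)$, with $q\le m/M(\kappa)$.*

PROOF. Call the ratio of the largest to the smallest entry of a positive vector its *spread*. Profiles have spread at most $\kappa$, so $\mathbf r/\mathbf r'$ has spread at most $\kappa^2$.

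Each element of $F_j$ is a vector of spread at most $\kappa$ divided entrywise by the common vector $(\sum_l a_{ljk})_k$. This includes $\mathbf 1$, since the common vector itself has spread at most $\kappa$. Hence $\boldsymbol\alpha/\boldsymbol\alpha'$ also has spread at most $\kappa^2$.

Choose $k$ with probability proportional to $r'_k\alpha'_k$, and put $Z=r_k/r'_k$ and $Z'=\alpha_k/\alpha'_k$. By Cauchy–Schwarz and (5), the ratio in (7) equals
$$\frac{\mathbb E(ZZ')}{\mathbb EZ\,\mathbb EZ'}=1+\frac{\operatorname{Cov}(Z,Z')}{\mathbb EZ\,\mathbb EZ'}\le1+\frac{(\kappa^2-1)^2}{4\kappa^2}=c^2.\qquad\square$$

### 4.2 Convergence of the Original Algorithm

A spectral gap can replace the bound on $m$. In this subsection let $\mathbf u=\mathbf 1/n$, and assume only that the averaged walk $P=P(\mathbf u)$ is irreducible. Let $\mathbf p$ be its stationary distribution, and write $\|\mathbf v\|_{\mathbf w}^2=\sum_i v_i^2/w_i$. We use three numbers.

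- $s$ is the maximum of $\|P\mathbf v\|_{\mathbf p}/\|\mathbf v\|_{\mathbf p}$ over zero-sum $\mathbf v\ne0$. This is the second singular value of $P$ in that norm.
- $\rho$ is the least nonnegative number such that $\sum_{i:P_{ij}>0}\langle\mathbf o_{ij},\boldsymbol\zeta\rangle^2/P_{ij}\le\rho^2\|\boldsymbol\zeta\|_{\mathbf u}^2$ for all $j$ and all zero-sum $\boldsymbol\zeta$.
- $\beta$ is the larger of $(\sum_{i,j}p_ip_j\|\mathbf r_{ij}-\mathbf u\|_{\mathbf u}^2)^{1/2}$ and $\max\|\mathcal R\mathbf w\mathbf w'-\mathbf u\|_{\mathbf u}$, where $\mathbf w,\mathbf w'$ range over the columns of $\mathcal O$.

Cauchy–Schwarz gives $\langle\mathbf o_{ij},\boldsymbol\zeta\rangle^2\le nP_{ij}\sum_k o_{ijk}\zeta_k^2$, so $\rho\le1$.

THEOREM 3. *Suppose that $P(\mathbf u)$ is irreducible, $s<1$ and $32\rho^2\beta^2\le1-s$. Then (2) has exactly one solution $[\bar{\mathbf x},\bar{\mathbf y}]$. From every start in $\Omega$, iteration (8) converges to it, and for $t\ge1$,*
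$$\|\mathbf x_t-\bar{\mathbf x}\|_1\le\frac{3\,\theta^{t-1}}{\sqrt{\min_i p_i}},\qquad\theta=1-\frac{1-s}8.$$

PROOF. Write $\|\cdot\|$ for $\|\cdot\|_{\mathbf p}$. Let $E$ be a matrix with zero column sums that vanishes wherever $P$ does, and put $|E|^2=\sum_{P_{ij}>0}E_{ij}^2/(P_{ij}p_j)$. For zero-sum $\mathbf v$, we first prove
$$\|\mathbf v\|\le N,\quad |E|\le\tfrac72\rho\beta N\quad\Longrightarrow\quad\|P\mathbf v+E\mathbf 1\|\le\theta N. \tag{11}$$

By duality it suffices to bound $\langle\mathbf g,P\mathbf v+E\mathbf 1\rangle$ when $\sum p_ig_i=0$ and $\sum p_ig_i^2=1$. Put $\hat{\mathbf g}=P^T\mathbf g$ and $\sigma=(\sum p_j\hat g_j^2)^{1/2}$. Duality also gives $\sigma\le s$. Stationarity of $\mathbf p$ gives $\sum_{i,j}P_{ij}p_j(g_i-\hat g_j)^2=1-\sigma^2$. As the columns of $E$ sum to zero,
$$\langle\mathbf g,P\mathbf v+E\mathbf 1\rangle=\langle\hat{\mathbf g},\mathbf v\rangle+\sum_{i,j}(g_i-\hat g_j)E_{ij}\le\sigma N+\sqrt{1-\sigma^2}\,|E|.$$
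The hypothesis implies $\rho\beta\sqrt{1-\sigma^2}\le(1-\sigma)/4$. The right side is therefore at most $(\sigma+\frac78(1-\sigma))N\le\theta N$, proving (11).

We will apply (11) using the following consequence of the definition of $\rho$, valid for zero-sum $\boldsymbol\zeta$:
$$|P(\boldsymbol\zeta)\operatorname{diag}(\mathbf w)|\le\rho\|\boldsymbol\zeta\|_{\mathbf u}\|\mathbf w\|. \tag{12}$$

Let $X$ be the convex hull of the columns of $\mathcal O$, so that $\mathbf p\in X$. The map $S(\mathbf x)=P(\mathcal R\mathbf x^2)\mathbf x$ sends $\Omega_m$ into $X$, and its fixed points correspond to solutions. For $t\ge1$, we have $\mathbf x_t\in X$ and $\mathbf x_{t+1}=S(\mathbf x_t)$.

For $\mathbf x\in X$, convexity shows that $\boldsymbol\zeta=\mathcal R\mathbf x^2-\mathbf u$ satisfies $\|\boldsymbol\zeta\|_{\mathbf u}\le\beta$. Also
$$S(\mathbf x)-\mathbf p=P\,(\mathbf x-\mathbf p)+P(\boldsymbol\zeta)\mathbf x.$$
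Take $N=\max\{\|\mathbf x-\mathbf p\|,1/2\}$. Then $\|\mathbf x\|^2=1+\|\mathbf x-\mathbf p\|^2\le5N^2$, so (11) and (12) give
$$\|S(\mathbf x)-\mathbf p\|\le\theta\max\{\|\mathbf x-\mathbf p\|,1/2\}. \tag{13}$$
Hence $B=\{\mathbf x\in X:\|\mathbf x-\mathbf p\|\le1/2\}$ is invariant, contains all fixed points, and is entered by every orbit.

For $\mathbf x,\mathbf x'\in B$, put $\mathbf v=\mathbf x-\mathbf x'$ and $\boldsymbol\zeta'=\mathcal R\mathbf x'^2-\mathbf u$. Then
$$S(\mathbf x)-S(\mathbf x')=P\mathbf v+P(\boldsymbol\zeta)\mathbf v+P(\boldsymbol\zeta-\boldsymbol\zeta')\mathbf x',$$
$$\boldsymbol\zeta-\boldsymbol\zeta'=\sum_{i,j}(v_ix_j+x'_iv_j)(\mathbf r_{ij}-\mathbf u).$$
Cauchy–Schwarz gives $\|\boldsymbol\zeta-\boldsymbol\zeta'\|_{\mathbf u}\le\beta\|\mathbf v\|(\|\mathbf x\|+\|\mathbf x'\|)$. Squared norms on $B$ are at most $5/4$. By (12), the matrix
$$E=P(\boldsymbol\zeta)\operatorname{diag}(\mathbf v)+P(\boldsymbol\zeta-\boldsymbol\zeta')\operatorname{diag}(\mathbf x')$$
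thus has $|E|\le(1+\frac52)\rho\beta\|\mathbf v\|$. By (11), $S$ is a $\theta$-contraction of $B$. This proves existence, uniqueness and convergence.

For the rate, put $C=(\min_i p_i)^{-1/2}\ge1$, so that $\|\mathbf x_1-\mathbf p\|\le C$. Before the orbit enters $B$, (13) gives
$$\|\mathbf x_t-\bar{\mathbf x}\|\le2\|\mathbf x_t-\mathbf p\|\le2C\theta^{t-1}.$$
At the entry time $t$, the error is at most $1\le3C\theta^{t-1}$. Indeed, either $t=1$ or $C\theta^{t-2}>1/2$, and $\theta\ge7/8$. Contraction preserves the bound afterwards, and $\|\cdot\|_1\le\|\cdot\|$. □

Let $\delta$ be the maximum of $\sum w_iw'_j$ over columns $\mathbf w,\mathbf w'$ of $\mathcal O$, where the sum runs over pairs $(i,j)$ linked under some relation. It is the largest probability that two independent surfers land on a linked pair after one step each.

COROLLARY 2. *Suppose that $P(\mathbf u)$ is irreducible and $s<1$. Theorem 3 applies if either*

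*(a) $\mathcal A$ is $\kappa$-balanced and $8(\kappa-1)^4\le1-s$, or*

*(b) $32(n-1)\delta\le1-s$.*

PROOF. (a) Applying (5) to the profiles, with $k$ uniform, gives $\beta^2\le(\kappa-1)^2/4$. Each nonzero $\mathbf o_{ij}$ has spread at most $\kappa^2$ and mean $P_{ij}$. For zero-sum $\boldsymbol\zeta$, (5) then gives
$$\langle\mathbf o_{ij},\boldsymbol\zeta\rangle^2=\langle\mathbf o_{ij}-P_{ij}\mathbf 1,\boldsymbol\zeta\rangle^2\le(c^2-1)P_{ij}^2\|\boldsymbol\zeta\|_{\mathbf u}^2.$$
Hence $\rho^2\le c^2-1\le(\kappa-1)^2$.

(b) The quantity $\|\mathbf r_{ij}-\mathbf u\|_{\mathbf u}^2$ is zero on unlinked pairs and at most $n-1$ otherwise. Since $\mathbf p\in X$ and $\delta\le1$, we get $\beta^2\le(n-1)\delta$. Now use $\rho\le1$. □

### 4.3 Optimality

THEOREM 4. *Let $\kappa>1$. In each case below there is a positive $\kappa$-balanced tensor with two relations and the stated property.*

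*(a) For every $m\ge M(\kappa)+81/32$: equations (2) have at least three solutions.*

*(b) For every $m\ge3$: the Jacobian $DT$ has eigenvalue 1 at an interior point of $\Omega$.*

*(c) For $\kappa\le2$ and a suitable $m$: there are at least three solutions, and $1-s>(\kappa-1)^4/2000$.*

PROOF. Put $\tau=(\kappa-1)/(\kappa+1)$. Given a positive matrix $W$ and a matrix $\Xi$ with entries in $[-1,1]$, set
$$a_{ij1}=w_{ij}(1+\tau\xi_{ij}),\qquad a_{ij2}=w_{ij}(1-\tau\xi_{ij}).$$
This tensor is positive and $\kappa$-balanced. Write $\mathbf y=(\frac{1+z}2,\frac{1-z}2)$. Solutions correspond to fixed points in $[-1,1]$ of
$$\varphi(z)=\tau\,\mathbf p(z)^T\Xi\,\mathbf p(z).$$
Since $|\varphi|\le\tau<1$, there are at least three whenever
$$\varphi(z_-)<z_-,\quad\varphi(z_+)>z_+\quad\text{for some }-1<z_-<z_+<1. \tag{14}$$

We use the same formula to define $\varphi$ for nonnegative irreducible $W$. For fixed $\Xi$, the quantities $\mathcal O$, $\mathbf p$, $\varphi$ and $s$ are continuous in such $W$. Strict inequalities therefore survive when a small positive constant is added to all entries of $W$.

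*(a)* Here $m\ge3$. Let $\xi_{j+1,j}=1$ for all $j<m$, let $\xi_{mm}=1$, and set all other $\xi_{ij}=-1$. For $\lambda,\varepsilon>0$, let the nonzero weights be
$$w_{11}=w_{mm}=1,\quad w_{21}=\lambda\varepsilon,\quad w_{m-1,m}=\varepsilon,\quad w_{j\pm1,j}=1\ \ (1<j<m).$$
The walk moves on a path. For $1<j<m$, its upward and downward probabilities are $U_j=(1+\tau z)/2$ and $D_j=(1-\tau z)/2$. With $\omega=2\tau/(1+\tau^2)$, the end probabilities are
$$U_1=\lambda\varepsilon c(1+\omega z)+O(\varepsilon^2),\qquad D_m=\varepsilon c(1-\omega z)+O(\varepsilon^2).$$

The balance equations $p_jU_j=p_{j+1}D_{j+1}$ show that $\mathbf p(z)\to(1-b,0,\dots,0,b)$ as $\varepsilon\to0$, where
$$\frac b{1-b}=\lambda\,\frac{1+\omega z}{1-\omega z}\Big(\frac{1+\tau z}{1-\tau z}\Big)^{m-2}.$$
Thus $\varphi$ tends pointwise to $\varphi_0=\tau(2b^2-1)$.

Choose $\lambda$ so that $b=2/3$ at $z_*=-\tau/9$. Then $\varphi_0(z_*)=z_*$. Using $\tau^2=(c-1)/(c+1)$, we find
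$$\varphi_0'(z_*)\ge4\tau b^2(1-b)\big(2\omega+2(m-2)\tau\big)=\frac{32}{27}\cdot\frac{c-1}{c+1}\Big(m-\frac{c-1}c\Big).$$
This exceeds 1 when
$$m>\frac{27(c+1)}{32(c-1)}+\frac{c-1}c=M(\kappa)+\frac{59c+22}{32c}.$$
The last fraction is below $81/32$ because $c>1$. So $\varphi_0$ satisfies (14), and $\varphi$ does too for small $\varepsilon$.

*(b)* Use the same family with $\lambda=1$, and put $\boldsymbol\zeta=(\frac12,-\frac12)$. For $[\mathbf x,\mathbf y]\in\Omega$, let $\mathbf v$ be the zero-sum solution of $(I-P(\mathbf y))\mathbf v=P(\boldsymbol\zeta)\mathbf x$. Define
$$G(\mathbf x,z)=\tau(\mathbf v^T\Xi\mathbf x+\mathbf x^T\Xi\mathbf v),$$
which is continuous in $\mathbf x$, $z$ and $W$. For positive $W$, we have $\mathcal R\mathbf v\mathbf x+\mathcal R\mathbf x\mathbf v=G\boldsymbol\zeta$. By (3), it suffices to find an interior point with $G=1$.

Take $\mathbf x$ uniform and $z=0$. Adding the first $j$ equations for $\mathbf v$ gives
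$$D_{j+1}v_{j+1}-U_jv_j=(U_j'-D_{j+1}')/m>0,$$
where primes denote derivatives in $z$. The sequence $U_1v_1,\ v_2/2,\dots,\ v_{m-1}/2,\ D_mv_m$ is therefore strictly increasing, with total increase at least $(m-2)\tau/m\ge\tau/3$. Since $\mathbf v$ has zero sum, $v_1<0<v_m$. As $U_1,D_m\le\kappa\varepsilon$, we obtain
$$G=\frac{2\tau}m(v_m-v_1)\ge\frac{2\tau^2}{3m\kappa\varepsilon}>1$$
for small $\varepsilon$. Make $W$ positive while keeping $G>1$ at this point.

On the other hand, $G(\mathbf p(z),z)=\varphi'(z)$. By the mean value theorem, this is at most $\tau<1$ for some $z\in(-1,1)$. The interior of $\Omega$ is connected, so $G=1$ somewhere in it.

*(c)* Choose an even $m$ with $24+2/\tau^2<m\le26+2/\tau^2$. Let $W$ be the tridiagonal stochastic matrix with $w_{j\pm1,j}=1/4$. Put $g_j=j-(m+1)/2$ and
$$\xi_{j\pm1,j}=\pm1,\qquad \xi_{11}=-\tfrac13,\qquad\xi_{mm}=\tfrac13,\qquad \xi_{ij}=\operatorname{sign}g_j\ \ (|i-j|\ge2).$$
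The other diagonal entries of $\Xi$ are zero.

Since $\sum_iw_{ij}\xi_{ij}=0$, we have $P(\mathbf y)_{ij}=w_{ij}(1+\tau z\xi_{ij})$. Hence $p_j(z)\propto((1+\tau z)/(1-\tau z))^j$, so $\mathbf p(0)$ is uniform and $\mathbf p'(0)=2\tau\mathbf g/m$. Reversing the order of the objects changes the sign of $\Xi$, so $\varphi(0)=0$.

Next, $\sum_{i,j}(g_i+g_j)\operatorname{sign}g_j=m^3/4$. Replacing $\operatorname{sign}g_j$ by $\xi_{ij}$ changes at most $3m$ terms, each by at most $2m$. Therefore
$$\varphi'(0)=\frac{2\tau^2}{m^2}\sum_{i,j}\xi_{ij}(g_i+g_j)\ge2\tau^2\Big(\frac m4-6\Big)>1,$$
and (14) holds.

Finally, $P(\mathbf u)=W$ has eigenvalues $\cos^2(\pi l/2m)$ for $0\le l<m$, so $1-s\ge m^{-2}$. For $\kappa\le2$ we have $(\kappa-1)/3\le\tau\le1/3$, which gives $m\le44/(\kappa-1)^2$. Since $44^2<2000$, the claim follows. □

This theorem has three consequences.

- **The constant $27/16$ is optimal.** Take $m=\lceil M(\kappa)+81/32\rceil$ in (a). Corollary 1 gives $h\le\frac{27}{16}m/M(\kappa)$, and this bound tends to $27/16$ as $\kappa\to1$.
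- **Theorem 1 is strictly stronger than Theorem 3 of [14].** For $3\le m<M(\kappa)$, the tensors in (b) violate the earlier assumption. They satisfy ours by Corollary 1.
- **The exponent in Corollary 2(a) is optimal.** By (c), no condition $C(\kappa-1)^a\le1-s$ with fixed $C>0$ and $a>4$ guarantees uniqueness.

## 5. RELATED WORK

The closest result is Theorem 3 of [14], which rests on Kellogg's criterion [8]. Theorem 1 applies the same degree argument after eliminating $\mathbf x$. Neumann [13] used a similar reduction for nonlinear Markov chains, and we claim no novelty for that device.

Explicit uniqueness conditions for stochastic tensors were given by Li and Ng [9] and by Fasino and Tudisco [4]. Gautier and Tudisco [6] treat multilinear systems in the Hilbert metric. Applied to (2), the Dobrushin and Birkhoff tests require $\mathbf x\mapsto P(\mathbf y)\mathbf x$ to be a strict contraction. The Dobrushin coefficient equals 1 once two columns of a slice have disjoint supports. The Birkhoff coefficient of an irreducible $P(\mathbf y)$ equals 1 once it has a zero entry. The criteria in [2, 16] also require mixing, in one or several steps. HAR [10] and multilinear PageRank [7] change the equations by adding restarts.

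Theorem 2 needs neither mixing nor restarts, and it includes periodic graphs. It does not contain the coefficient tests, which may apply to dense data when it does not. Non-uniqueness for general positive stochastic tensors is known [3]. In Theorem 4, both transition tensors must come from a single data tensor with almost equal slices. Light [11] obtains uniqueness by a different route, through monotonicity.

O'Cinneide [15] showed that the relative sensitivity of a stationary vector can be bounded by the number of states, without reference to mixing. See [17] for refinements and [5] for the use of spanning trees. Our proof builds on this idea, and Lemmas 1 and 2 supply the optimal constant for the MultiRank feedback. That suitable one-step errors of order the square root of the gap can be tolerated has been studied for Gibbs samplers by Lin, Smith and Zhao [12]. Theorem 3 uses an estimate of this kind inside a nonlinear iteration.

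## 6. NUMERICAL EXAMPLES

**The threshold.** Table 1 evaluates Corollary 1 and Theorem 4(a).

| $\kappa$ | always unique | a tensor with three or more solutions exists |
|---|---|---|
| 2 | $m\le5$ | $m\ge8$ |
| 1.5 | $m\le18$ | $m\ge22$ |
| 1.1 | $m\le369$ | $m\ge373$ |
| 1.01 | $m\le34085$ | $m\ge34089$ |

Table 1: Uniqueness for irreducible $\kappa$-balanced tensors.

**Unbalanced data.** Positivity and symmetry alone do not suffice, even for $m=n=2$. Take the slices
$$\begin{pmatrix}10^5&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}10^3&10^2\\10^2&10^5\end{pmatrix}.$$
For $\mathbf x=(t,1-t)$, the second equation in (2) gives
$$y_1=\frac{100t^2+2t(1-t)}{101}+\frac{(1-t)^2}{100001},\qquad y_2=1-y_1.$$
The first becomes $f(t)=0$, where
$$f(t)=(1-t)\Big(\frac{y_1}2+\frac{y_2}{1001}\Big)-t\Big(\frac{y_1}{100001}+\frac{y_2}{11}\Big).$$
We have $f(0)>0$, $f(0.1)<-0.002$, $f(0.5)>0.02$ and $f(1)<0$. This cubic therefore has three roots in $(0,1)$.

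**Sparse data.** Suppose that every relation is a simple undirected graph of minimum degree at least $d_0\ge1$. Suppose also that any two objects have at most $b$ common neighbours in the union graph. A column $\mathbf w'$ is uniform on at least $d_0$ neighbours of some object $j$. The neighbourhood of any other object has $\mathbf w'$-mass at most $b/d_0$, while $w_j\le1/d_0$ for every column $\mathbf w$. Thus $\delta\le(b+1)/d_0$.

If the union graph is connected, Corollary 2(b) applies whenever $d_0(1-s)\ge32(n-1)(b+1)$. The relations need not share any link.

## 7. CONCLUDING REMARKS

We have given one answer to the question in [14]. Positivity and near equality of the relations do not imply the original Jacobian assumption. For irreducible data, however, $h<27/16$ implies a weaker assumption that still gives uniqueness, and no larger constant does. Three questions remain.

(i) For each $\kappa>1$, at most three values of $m$ are undecided.

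(ii) The exponent in Corollary 2(a) is optimal, but we have not optimized its constant.

(iii) The tensors in Theorem 4 have nonsymmetric slices. The threshold for undirected data may be larger.
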